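# A Short Convergence Proof for the Successive Column Correction Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Guangye Li's local convergence theorem for the CM-successive column correction algorithm and its modified form. The theorem concerns a root at which the Jacobian is nonsingular and satisfies a Lipschitz condition. It assumes a sufficiently accurate initial point and initial matrix, full steps, and Li's bound on the difference increments. Its conclusion is that both algorithms converge q-superlinearly, with r-order at least the positive root of $t^{p+1}-t^p-1$, where $p$ is the number of column groups. One induction shows that the iterates exist and gives both rates, with explicit constants. No outside convergence theorem is used.

## 1. Introduction.

Let $F=(f_1,\dots,f_n)^T$ be continuously differentiable on an open convex set $D\subset R^n$, and suppose that its Jacobian is sparse. We are concerned with solving $F(x)=0$ by an iteration

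$$x^{k+1}=x^k-B_k^{-1}F(x^k),\qquad k=0,1,\dots. \tag{1.1}$$

Li [6] divides the columns into $p$ groups and recomputes one group of $B_k$ at each step, in cyclic order, from a single difference of $F$. His main result (Theorems 4.1 and 4.2 of [6], extended to a modified algorithm in Section 5 there) is local q-superlinear convergence with r-order at least $\tau$, where $\tau>1$ is the positive solution of

$$\tau^{p+1}=\tau^p+1. \tag{1.2}$$

Three lines of earlier work bear on the proof given here.

(1). The algorithms. Estimating several columns from one difference is due to Curtis, Powell and Reid [3]. Coleman and Moré [2], to whom the letters CM refer, find the groups by graph coloring. Cyclic replacement of single columns goes back to Polak [9] and to Feng and Li [5]. The modified algorithm adds the sparse secant update of Schubert [11] and Broyden [1].

(2). Li's proof. This is the only earlier proof for these two algorithms that we know. It has five stages:

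- an estimate of $B_k-F'(x^k)$ by the last $p$ step lengths;
- a Kantorovich-type theorem, which keeps the evaluation points in $D$;
- linear convergence, by the bounded deterioration theorem in [4];
- superlinear convergence, by the Dennis–Moré characterization [4];
- the r-order, by a theorem on difference inequalities [8, Theorem 9.2.9].

For the modified algorithm it also uses the least change theorem of Reid [10] and Marwil [7].

(3). Comparison sequences. Comparing errors with $\theta^{\tau^k}$ is the classical way to find the r-order of a secant-type method once it is known to converge; see Ortega and Rheinboldt [8]. More recently, Zhou, Liu, Liu and Luo [12] used induction against a majorizing sequence to obtain both existence of the iterates and an explicit rate. Their method is a different one, which renews exact rows of the Jacobian cyclically, and their Theorem 1 bounds the ratios of the majorant rather than the ratios of the errors.

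We use the classical comparison sequence from the first step on, and in two roles. Define, for every integer $k$, negative ones included,

$$q_k=2^{-\tau^k}.$$

These numbers lie in $(0,1)$ and decrease to $0$, and by (1.2),

$$q_0=\tfrac12,\qquad q_{k+1}=q_{k-p}\,q_k. \tag{1.3}$$

We show that a fixed multiple of $q_k$ bounds the $k$th error, while $q_{k-p}$ bounds the factor by which the next step reduces it. Identity (1.3) closes the induction. The first bound gives the r-order and the second gives q-superlinear convergence, so this one induction replaces all five stages. Besides it we need only two elementary facts about the updates, Lemmas 2.2 and 4.2. Both are known, and both are proved here in a few lines.

Section 2 describes the algorithm, Section 3 proves the convergence theorem, and Section 4 treats the modified algorithm. Section 5 contains some remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $e_j$ is the $j$th coordinate vector. The closed ball with center $x$ and radius $r$ is $\bar S(x,r)$. A sequence $x^k\to x^*$ converges *q-superlinearly* if $\|x^{k+1}-x^*\|/\|x^k-x^*\|\to0$. It has *r-order at least* $\tau$ if $\|x^k-x^*\|^{1/t^k}\to0$ whenever $1<t<\tau$.

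## 2. The Column Correction Algorithm and its Properties.

Let $M$ be the sparsity pattern, so that $\partial_jf_i\equiv0$ on $D$ for $(i,j)\notin M$. Let $Z$ be the space of matrices that vanish outside $M$. Fix a partition $c_1,\dots,c_p$ of $\{1,\dots,n\}$ that is *consistent*: for each row $i$, each group contains at most one $j$ with $(i,j)\in M$.

**Algorithm 2.1.** Start from $x^0\in D$ and $B_0\in Z$. For $k=0,1,\dots$, stop if $F(x^k)=0$, and otherwise do the following.

(1). If $k\ge1$, take $l\in\{1,\dots,p\}$ with $l\equiv k \pmod p$, choose a scalar $h^k$ with

$$0<|h^k|\le\frac{2}{\sqrt n}\,\|x^k-x^{k-1}\|,$$

and put $d^k=h^k\sum_{j\in c_l}e_j$. Obtain $B_k$ from $B_{k-1}$ by overwriting each entry $(i,j)\in M$, $j\in c_l$, with

$$\frac{f_i(x^k+d^k)-f_i(x^k)}{h^k}.$$

(2). Compute $x^{k+1}$ by (1.1).

This is Li's algorithm with full steps and with the bound on $h^k$ assumed in his theorem. An admissible $h^k$ exists, because $F(x^{k-1})\ne0$ implies $x^k\neq x^{k-1}$. The bound is used only through

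$$\|d^k\|\le2\|x^k-x^{k-1}\|. \tag{2.1}$$

We call the algorithm *well defined* if every evaluation point lies in $D$ and every matrix to be inverted is nonsingular.

For $u,v\in D$, let $J(u,v)=\int_0^1F'(u+t(v-u))\,dt$. Then

$$J(u,v)\in Z,\qquad F(v)-F(u)=J(u,v)(v-u). \tag{2.2}$$

The following observation is essentially Lemma 2.2 of [6].

**Lemma 2.2.** Suppose that $B_0,\dots,B_k$ have been formed. For each $j$, either

(a) $B_ke_j=J(x^m,x^m+d^m)e_j$ for some $m$ with $\max\{1,k-p+1\}\le m\le k$, or

(b) $B_ke_j=B_0e_j$ and $k<p$.

*Proof.* The group containing $j$ is chosen once in any $p$ consecutive steps with positive indices. If it has not yet been chosen, (b) holds. Otherwise the last step $m$ at which it was chosen lies in the range given in (a). Put $J=J(x^m,x^m+d^m)$. If $(i,j)\in M$, then (2.2) and consistency give

$$f_i(x^m+d^m)-f_i(x^m)=e_i^TJd^m=h^mJ_{ij},$$

so the entry written at step $m$ is $J_{ij}$. If $(i,j)\notin M$, both matrices vanish at $(i,j)$. ∎

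## 3. Local Convergence Properties.

We make two assumptions. The first is that

$$x^*\in D,\qquad F(x^*)=0,\qquad A=F'(x^*)\ \text{is nonsingular}. \tag{3.1}$$

The second is that, for some positive constants $\alpha_1,\dots,\alpha_n$,

$$\|(F'(x)-A)e_j\|\le\alpha_j\|x-x^*\|,\qquad x\in D,\quad j=1,\dots,n. \tag{3.2}$$

Li assumes this Lipschitz bound between all pairs of points of $D$, so his hypothesis implies (3.2).

Let $\alpha=(\sum_j\alpha_j^2)^{1/2}$, and let $\sigma>0$ be the least singular value of $A$. Integrating (3.2) shows that for $u,v\in D\cap\bar S(x^*,r)$,

$$\|(J(u,v)-A)e_j\|\le\alpha_jr,\qquad\text{and hence}\qquad\|J(u,v)-A\|_F\le\alpha r. \tag{3.3}$$

**Theorem 3.1.** Assume (3.1) and (3.2). Choose $\rho>0$ so that $\bar S(x^*,5\rho)\subset D$ and $17\alpha\rho\le\sigma$. If $x^0$ and $B_0\in Z$ satisfy

$$\|x^0-x^*\|\le\rho/2,\qquad\|B_0-A\|_F\le\alpha\rho/2,$$

then Algorithm 2.1 is well defined, and its iterates satisfy

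$$\|x^k-x^*\|\le\rho\,q_k,\qquad\|x^{k+1}-x^*\|\le q_{k-p}\,\|x^k-x^*\|. \tag{3.4}$$

The algorithm either stops at $x^*$, or converges to $x^*$ q-superlinearly with r-order at least $\tau$.

*Proof.* Suppose that the algorithm has produced $x^0,\dots,x^k$, with $\|x^m-x^*\|\le\rho q_m$ for $0\le m\le k$. This is true for $k=0$. Put

$$r=\rho\,q_{k-p}<\rho.$$

Every iterate $x^m$ with $\max\{0,k-p\}\le m\le k$ lies in $\bar S(x^*,r)$. If the algorithm stops here, then $J(x^*,x^k)(x^k-x^*)=0$, and $x^k=x^*$ because $\|J(x^*,x^k)-A\|_F\le\alpha r<\sigma$. Suppose that it does not stop.

*The matrix.* For $\max\{1,k-p+1\}\le m\le k$, inequality (2.1) gives $\|d^m\|\le4r$, so $x^m+d^m\in\bar S(x^*,5r)\subset D$. In particular, $B_k$ can be formed. By (3.3), a column of type (a) in Lemma 2.2 differs from $Ae_j$ by at most $5\alpha_jr$. Columns of type (b) occur only if $k<p$. In that case $r>\rho q_0=\rho/2$, so together they contribute at most $\|B_0-A\|_F\le\alpha r$. Therefore

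$$\|B_k-A\|_F\le6\alpha r. \tag{3.5}$$

*The step.* Let $W=B_k$. To leave room for Section 4, we use only

$$\|W-A\|_F\le8\alpha r. \tag{3.6}$$

For every $v$ we have $\|Wv\|\ge(\sigma-8\alpha r)\|v\|\ge9\alpha\rho\|v\|$, so $W$ is nonsingular. By (2.2), the point $x^{k+1}=x^k-W^{-1}F(x^k)$ satisfies

$$W(x^{k+1}-x^*)=\bigl(W-J(x^*,x^k)\bigr)(x^k-x^*).$$

Taking norms and using (3.3) and (3.6), we get

$$9\alpha\rho\,\|x^{k+1}-x^*\|\le9\alpha r\,\|x^k-x^*\|.$$

Since $r/\rho=q_{k-p}$, identity (1.3) yields

$$\|x^{k+1}-x^*\|\le q_{k-p}\|x^k-x^*\|\le\rho\,q_{k-p}\,q_k=\rho\,q_{k+1}.$$

Thus $x^{k+1}\in D$, the induction is complete, and (3.4) holds. The first inequality in (3.4) gives convergence with r-order at least $\tau$. The second gives q-superlinear convergence, since $q_{k-p}\to0$. ∎

Theorem 4.1 of [6] follows with $\epsilon=\rho/2$ and $\delta=\alpha\rho/2$, together with the order estimate of Theorem 4.2 there.

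## 4. The Modified Column Correction Algorithm.

For $s\in R^n$, let $[s]_i$ be obtained from $s$ by setting to zero the components $j$ with $(i,j)\notin M$. For a scalar $a$, let $a^+=1/a$ if $a\ne0$, and let $0^+=0$.

**Algorithm 4.1** (Algorithm 5.1 of [6]). Proceed as in Algorithm 2.1, but for $k\ge1$ replace step (2) by $x^{k+1}=x^k-\bar B_k^{-1}F(x^k)$, where

$$\bar B_k=B_k+\sum_{i=1}^n\bigl([s]_i^T[s]_i\bigr)^+e_ie_i^T(y-B_ks)[s]_i^T, \tag{4.1}$$

with $s=x^k-x^{k-1}$ and $y=F(x^k)-F(x^{k-1})$.

Formula (4.1) is Schubert's update. As in [6], $B_{k+1}$ is formed from $B_k$ and not from $\bar B_k$, so Lemma 2.2 still applies. We need the familiar projection property of the update; compare [7], [10] and [6, Theorem 5.2].

**Lemma 4.2.** If $k\geq1$ and $H=J(x^{k-1},x^k)$, then $\|\bar B_k-H\|_F\le\|B_k-H\|_F$.

*Proof.* Let $u^T$ be the $i$th row of $B_k-H$, and let $v=[s]_i$. Since $y=Hs$ and $B_k-H\in Z$, we have $e_i^T(y-B_ks)=-u^Ts=-u^Tv$. So the $i$th row of $\bar B_k-H$ is $u^T-(v^Tv)^+(u^Tv)v^T$. This is the orthogonal projection of $u$ onto $v^\perp$, and its length is at most $\|u\|$. Square and sum over $i$. ∎

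**Theorem 4.3.** Theorem 3.1 holds for Algorithm 4.1, with the same hypotheses and the same constants.

*Proof.* Follow the same induction as far as (3.5). For $k=0$ nothing changes. For $k\ge1$, both $x^{k-1}$ and $x^k$ lie in $\bar S(x^*,r)$, so Lemma 4.2, (3.3) and (3.5) give

$$\|\bar B_k-A\|_F\le\|B_k-H\|_F+\|H-A\|_F\le\|B_k-A\|_F+2\|H-A\|_F\le8\alpha r. \tag{4.2}$$

This is (3.6) for $W=\bar B_k$, and the rest of the proof is unchanged. ∎

In [8], the order of an iterative process refers to all of its sequences that converge to $x^*$, wherever they start. The order estimate holds in this sense too.

**Corollary 4.4.** Assume (3.1) and (3.2). Every well defined infinite run of Algorithm 2.1 or 4.1 that converges to $x^*$ does so q-superlinearly, with r-order at least $\tau$.

*Proof.* By (2.1), $d^k\to0$, so Lemma 2.2 and (3.3) give $B_k\to A$. Take $\rho$ as in Theorem 3.1. Choose a positive multiple $K$ of $p$ such that $x^{K-1},x^K\in\bar S(x^*,\rho/2)$ and $\|B_K-A\|_F\le\alpha\rho/2$, and start the induction from $x^K$ and $B_K$. The only difference is that Algorithm 4.1 now uses $\bar B_K$ in its first step. Since $r>\rho/2$ at that step, (4.2) covers it. A shift of the index affects neither conclusion. ∎

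## 5. Concluding Remarks.

The argument is short for two reasons. First, a column correction erases the previous error in its columns. The error of $B_k$ therefore does not accumulate, and no sum of deteriorations has to be controlled. Second, the oldest information in $B_k$ has accuracy of order $q_{k-p}$, which is exactly the factor that carries $q_k$ to $q_{k+1}$. Extending $q_k$ to negative indices lets the same estimate cover the first cycle, so no preliminary proof of linear convergence is needed.

The proof also gives somewhat more than Li's theorem. The Lipschitz condition is needed only at $x^*$, and the bounds (3.4) hold from the first step. The tolerances for $x^0$ and $B_0$ are determined by $\alpha$, $\sigma$ and the distance from $x^*$ to the boundary of $D$, with no further dependence on $n$ or $p$. We have not optimized the constants.

Li's Kantorovich-type theorem [6, Theorem 3.1] is a separate statement, which does not assume that a root exists. It is neither used nor reproved here.
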